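\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\p{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{\mathbb{T}}
\newcommand\Bc{\mathcal{B}}
\newcommand\Hc{\mathcal{H}}
\newcommand\Fc{\mathcal{F}}

\title{A polynomial conflict between global and pointwise rates,\\
for all priors, in deconvolution with product kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on the $d$-dimensional torus is blurred by an ordinary smooth
kernel and observed in Gaussian white noise. We compare two rates. The
global rate is taken in $L^2$ over a Sobolev ball, or uniformly over a
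H\"older ball, of smoothness $\alpha$. The local rate is the worst one
over the points where the function has H\"older smoothness
$\beta>\alpha$. A thresholding estimator attains both minimax rates up to
logarithms. Suppose that the kernel is a product over two or more groups
of coordinates, and that $\beta-\alpha$ is below an explicit bound. We
prove that the posterior mean and the posterior distribution then lose a
power of $n$ in one of the two rates, for every prior, even one depending
on $n$, $\alpha$, $\beta$ and the kernel. In this range we find exactly
which pairs of exponents a prior can attain. It follows that for such
kernels no posterior mean is spatially adaptive on any interval of
smoothness, while for isotropic kernels one is. The same conflict appears
in the direct white noise model, for $d\geq2$, once a margin of the
function is also observed with high precision.
\end{abstract}

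\section{Introduction}

A posterior distribution is computed once and is then used to answer many
questions. It is therefore important to know whether it can be optimal
for several loss functions at the same time. \citet{agr} showed that
sieve priors adapt to Sobolev smoothness under global losses, up to
logarithms, in a variety of models. They also showed that in the white
noise model the resulting posterior mean misses the pointwise minimax
rate by a power of $n$. They attributed this to the affinity of Bayes'
rule with the Kullback--Leibler divergence, and asked whether a fully
Bayesian procedure can adapt under pointwise loss.

Later work located the defect in the prior. In white noise, wavelet
spike-and-slab priors adapt in supremum norm \citep{hrs}, and even adapt
to the local smoothness at all points simultaneously \citep{rr}.
\citet{naulet} obtained supremum norm adaptation in density estimation.
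The polynomial lower bounds of \citet{aad}, \citet{agr} and \citet{rr}
concern particular families of priors. Those of \citet{rbgk} concern
priors which are not tailored to the problem at hand. The trade-off
between global and local risks proved by \citet{clz} applies to all
estimators, but a globally optimal estimator need only pay a logarithm
for it. These results suggest that a well chosen prior can do whatever a
frequentist estimator does, up to logarithmic factors.

We show that this is false in a standard model. We observe
\begin{equation}\label{eq:model}
dX^n(x)=Kf_0(x)\,dx+n^{-1/2}dW(x),\qquad x\in\T^d=\R^d/\Z^d,
\end{equation}
where $K$ is a known convolution operator and $W$ is Gaussian white
noise. The coordinates are divided into $m$ groups, and $K$ acts
isotropically within each group. Independent measurement errors on
different coordinates give $m\geq2$, as is usual in multivariate
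deconvolution \citep{cl}. We ask for a global rate $n^{-p}$ at smoothness
$\alpha$, and for a rate $n^{-q}$ at all the points where $f_0$ has
smoothness $\beta>\alpha$. A single estimator attains
\[
p=\frac{\alpha}{2\alpha+w},\qquad q=\frac{\beta}{2\beta+w},
\]
where $w$ is $d$ plus twice the degree of ill-posedness. When
$\beta-\alpha$ is not too large, we prove that Bayesian procedures are
subject to exactly one more constraint,
\begin{equation}\label{eq:line}
\Lambda(p,q):=\frac{w-w_*}{\alpha}\,p+\Bigl(2+\frac{w_*}{\beta}\Bigr)q\ \leq\ 1 .
\end{equation}
Here $w_*$ is the smallest contribution of a blurred group to $w$. If
$m\geq2$, the constraint excludes the pair of minimax exponents. In this
model, then, a conflict of the type found by Arbel, Gayraud and Rousseau
holds for every prior, although it does not hold for every estimator. The
risk bound also covers penalized likelihood, tempered and variational
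posteriors, and empirical Bayes by marginal likelihood.

The mechanism is easy to describe for $d=2$. Take a long, thin and
shallow trough which carries a few tall peaks, the peaks having half the
mass of the trough. Global accuracy forces a procedure to keep the peaks.
Local accuracy forces it to erase the trough. Indeed, the data cannot
exclude that the trough is interrupted near any given point, in which
case the function is very smooth there. The estimate therefore has
positive mass along the trough, while the truth has negative mass. Under
a product kernel this mass is the feature that the likelihood measures
best, and a posterior cannot reverse its sign. The last step uses the
monotonicity of Bayes rules in Gaussian shift models, which is classical
\citep{brown,gribonval}. The new ingredient is the construction which
sets it against local adaptation.

Section \ref{sec:general} gives the lower bound, the matching prior, the
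consequences for adaptation and some examples. Section \ref{sec:wn} turns
to the direct white noise model, where additional data can make Bayesian
adaptation impossible. The main proofs are in the Appendix.

\subsection*{Notations}
We write $|\cdot|$ for the maximum norm of a vector and for the order of
a multi-index, and $\|\cdot\|_r$ for the $L^r$ norm. Functions on $\T^d$
are identified with periodic functions on $\R^d$. The Fourier transform
is $\Fc$, with the convention $e^{-2\pi i\omega\cdot x}$, and $\mu(D)$ is
the Fourier multiplier with symbol $\mu$. The adjoint of $K$ is $K^\top$,
and $G=K^\top K$. We set $\tau_n=(\log n/n)^{1/2}$. Constants $c,C$, and
those implied by $\lesssim$ and $\asymp$, depend neither on $n$ nor on
the prior. We write $a_n\ll b_n$ if $a_n/b_n=O(n^{-c})$ for some $c>0$.

\section{General case}\label{sec:general}

A prior $\Pi$ is the law of a jointly measurable random function with
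paths in $L^2(\T^d)$. It may depend on $n$ and on all the known
quantities. The posterior is proportional to $e^{\ell_n(f)}\Pi(df)$,
where
\[
\ell_n(f)=n\int Kf\,dX^n-\frac n2\|Kf\|_2^2 .
\]
When we use the posterior mean we assume $\int\|f\|_2\,d\Pi<\infty$.

Fix a radius $L>0$. True functions are continuous. For $s>0$, the
pointwise H\"older class $\Hc_t(s)$ consists of the $f$ with
$\|f\|_\infty\leq L$ for which some polynomial $P$ of degree less than
$s$ satisfies
\[
|f(x)-P(x)|\leq L|x-t|^s,\qquad x\in\R^d .
\]
Let $T_s(f)=\{t:f\in\Hc_t(s)\}$. The Sobolev and H\"older balls are
\[
\Bc_2(s)=\Bigl\{f:\sum_{k\in\Z^d}(1+|k|)^{2s}|\Fc f(k)|^2\leq L^2\Bigr\},
\qquad \Bc_\infty(s)=\bigcap_t\Hc_t(s).
\]
Fix $r\in\{2,\infty\}$ and $0<\alpha<\beta$. For an estimator $\hat f$,
put $R_n(f_0,t)=(\E_{f_0}|\hat f(t)-f_0(t)|^2)^{1/2}$ and
\[
R_n^{\rm glo}=\sup_{f_0\in\Bc_r(\alpha)}\|R_n(f_0,\cdot)\|_r,\qquad
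R_n^{\rm loc}=\sup_{f_0\in\Bc_r(\alpha)}\ \sup_{t\in T_\beta(f_0)}R_n(f_0,t).
\]
For $r=2$ the first quantity is the usual root mean integrated squared
error. A sequence of estimators \emph{attains} $(p,q)$ if
$R_n^{\rm glo}\leq n^{-p+o(1)}$ and $R_n^{\rm loc}\leq n^{-q+o(1)}$. For
posterior contraction we use the sets
\[
U_n(f_0,\delta)=\Bigl\{f:\ \|f-f_0\|_r\leq n^{-p+\delta},\
\sup_{t\in T_\beta(f_0)}|f(t)-f_0(t)|\leq n^{-q+\delta}\Bigr\},
\]
with an essential supremum if $f$ is discontinuous. As in \citet{rr}, the
local requirement is simultaneous in $t$. A sequence of posteriors
\emph{attains} $(p,q)$ if, for every $\delta>0$,
\[
\inf_{f_0\in\Bc_r(\alpha)}\E_{f_0}\Pi(U_n(f_0,\delta)\mid X^n)\longrightarrow1 .
\]

\subsection{Assumptions}

$\boldsymbol{A_1}$ \textbf{On the operator.} The coordinates form $m$
blocks of sizes $d_1,\dots,d_m$, and $K=\kappa(D)$ with
$\kappa(\omega)=\prod_{i=1}^m\kappa_i(\omega_i)$. Each $\kappa_i$ is
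smooth on $\R^{d_i}$ and satisfies
$\kappa_i(-\omega)=\overline{\kappa_i(\omega)}$. For some
$\gamma_i\geq0$ and all multi-indices $j$,
\[
|\kappa_i(\omega)|\geq c(1+|\omega|)^{-\gamma_i},\qquad
|\partial^j\kappa_i(\omega)|\leq C_j(1+|\omega|)^{-\gamma_i-|j|}.
\]
At most one block has $\gamma_i=0$, and for that block $\kappa_i=1$.

\medskip
We set
\[
w_i=d_i+2\gamma_i,\qquad \gamma=\sum_i\gamma_i,\qquad w=d+2\gamma,\qquad
\rho(s)=\frac{s}{2s+w}.
\]
If $m\geq2$, the index $*$ denotes a block which minimizes $w_i$ among
those with $\gamma_i>0$, and $\vartheta=\min(d_*,2\gamma_*)$. If $m=1$ we
put $w_*=w$.

\medskip\noindent
$\boldsymbol{A_2}$ \textbf{On the two smoothness values.} We have
$m\geq2$ and
\[
c_r(\beta-\alpha)\leq\frac{\beta\vartheta}{\beta+\vartheta},
\qquad\text{where } c_\infty=1,\quad c_2=\max(2,d/\alpha).
\]

\begin{rem}\noindent
\begin{itemize}
\item Condition $\boldsymbol{A_1}$ covers products of Laplace, Gamma and
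Mat\'ern kernels. Coordinates which are not blurred are gathered in one
block. So $m=1$ means that there is no blur, or that the blur has the
same order in all directions.
\item If $m\geq2$, Condition $\boldsymbol{A_2}$ holds for every $\beta$
and all $\alpha<\beta$ close enough to it. It is thus no restriction when
adaptation over an interval is required. We do not determine the
attainable exponents for an isolated pair $(\alpha,\beta)$ which violates
it.
\end{itemize}
\end{rem}

\subsection{Results}

\subsubsection{Attainable rates}
We first record the frequentist benchmark. It is of a familiar kind
\citep{donoho,lms}, and a short proof is included in the Appendix.

\begin{prop}\label{prop:freq}
Under $\boldsymbol{A_1}$, the minimax exponent is $\rho(s)$, both for the
$L^2$ loss on $\Bc_2(s)$ and for the loss at $t$ on $\Hc_t(s)$ or
$\Bc_\infty(s)$. One estimator has root mean squared error
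$O((\log n/n)^{\rho(s)})$ in all these problems, for every $s>0$ and
uniformly in $t$. In particular it attains $(\rho(\alpha),\rho(\beta))$.
\end{prop}

Estimators therefore attain the whole rectangle
$\mathcal R=(0,\rho(\alpha)]\times(0,\rho(\beta)]$.

Call an estimator \emph{monotone} if, whenever $X_0$ and $X_1$ are
generated by \eqref{eq:model} from $f_0$ and $f_1$ with the same noise,
\[
\langle\hat f(X_1)-\hat f(X_0),\,G(f_1-f_0)\rangle\geq0\quad\text{almost surely}.
\]
Every posterior mean is monotone, by Lemma \ref{lem:mono}. The following
theorem is our main result.

\begin{thm}\label{thm:lower}
Assume $\boldsymbol{A_1}$ and $\boldsymbol{A_2}$, and let
$(p,q)\in\mathcal R$ satisfy $\Lambda(p,q)>1$. There is $\delta>0$ with
the following properties.
\begin{itemize}
\item[(i)] For all large $n$, every monotone estimator, and so every
posterior mean, satisfies
\[
R_n^{\rm glo}>n^{-p+\delta}\qquad\text{or}\qquad R_n^{\rm loc}>n^{-q+\delta}.
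\]
\item[(ii)] With the supremum taken over all priors,
\[
\sup_\Pi\ \inf_{f_0\in\Bc_r(\alpha)}\E_{f_0}\Pi(U_n(f_0,\delta)\mid X^n)\longrightarrow0 .
\]
\end{itemize}
\end{thm}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

\begin{rem}
Let $\hat Q$ maximize $\int\ell_n\,dQ-{\rm pen}(Q)$ over a family of
distributions with finite mean. The family and the penalty are arbitrary
but deterministic, and the maximum is assumed finite. Adding the
optimality inequalities at $X_0$ and $X_1$ shows that the mean of
$\hat Q$ is monotone. Point masses give penalized likelihood and MAP
estimators. Multiples of the Kullback--Leibler divergence to a prior give
tempered and variational posteriors. The infimum of that divergence over
a family of priors gives empirical Bayes by marginal likelihood. Part (i)
applies to all of these.
\end{rem}

We now construct priors which show that \eqref{eq:line} is the only
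additional constraint. They combine the vaguelette--wavelet expansion of
\citet{as}, tensor product wavelets \citep{nvs} and spike-and-slab
weights as in \citet{hrs}. We use periodized Meyer wavelets
\citep{meyer,jkpr}.

Let $h=2^{-J}\in[1/n,1/2]$. In each block take the constant function and
the wavelets of levels $0\leq j<J$. There is one exception: if $m\geq2$
and a block is not blurred, take there the scaling functions of level
$J$. Let $(e_\lambda)$ be the orthonormal family of all products of one
function from each block. The prior $\Pi_h$ is the law of
\begin{equation}\label{eq:prior}
f=\sum_\lambda\theta_\lambda K^{-1}e_\lambda,\qquad
\theta_\lambda\overset{\rm i.i.d.}{\sim}(1-n^{-B})\delta_0+n^{-B}\mathcal N(0,1).
\end{equation}

\begin{thm}\label{thm:upper}
Assume $\boldsymbol{A_1}$, and let $B$ be a large enough constant
depending on $d$ and $\gamma$. For $s>0$ set
\[
\epsilon_n(s)=h^s+(\log n)^m\bigl(\tau_n^2h^{w_*-w}\bigr)^{s/(2s+w_*)}.
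\]
Then
\begin{align*}
\sup_{\|f_0\|_2\leq L}\E_{f_0}\Pi_h\Bigl(\sup_{t\in T_s(f_0)}|f(t)-f_0(t)|^2\Bigm|X^n\Bigr)
&\lesssim\epsilon_n(s)^2,\\
\sup_{f_0\in\Bc_2(s)}\E_{f_0}\Pi_h\bigl(\|f-f_0\|_2^2\mid X^n\bigr)
&\lesssim h^{2s}+\tau_n^2h^{-w}.
\end{align*}
If $m=1$, the second quantity is also $O(\epsilon_n(s)^2)$.
\end{thm}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

\begin{cor}\label{cor:region}
Assume $\boldsymbol{A_1}$ and $\boldsymbol{A_2}$, and let
$(p,q)\in\mathcal R$. The following are equivalent:
\begin{itemize}
\item some sequence of posterior means attains $(p,q)$;
\item some sequence of posteriors attains $(p,q)$;
\item $\Lambda(p,q)\leq1$.
\end{itemize}
Under $\boldsymbol{A_1}$ with $m=1$, every pair in $\mathcal R$ is
attained in both senses.
\end{cor}
\begin{proof}
Necessity is Theorem \ref{thm:lower}. Suppose $\Lambda(p,q)\leq1$, which
is automatic if $m=1$. We may assume $p\geq q\alpha/\beta$, since
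$(q\alpha/\beta,q)$ lies in $\mathcal R$ and has
$\Lambda=q/\rho(\beta)\leq1$. Take $h\asymp n^{-p/\alpha}$ in Theorem
\ref{thm:upper}. The inequality $p\leq\rho(\alpha)$ shows that
$\epsilon_n(\alpha)$ and $\tau_nh^{-w/2}$ are at most $n^{-p+o(1)}$. The
inequalities $p\geq q\alpha/\beta$ and $\Lambda(p,q)\leq1$ show that
$\epsilon_n(\beta)\leq n^{-q+o(1)}$. The inequalities of Markov and
Jensen conclude the proof.
\end{proof}

The two ends of the new boundary are worth writing out. Under
$\boldsymbol{A_2}$, the best local exponent of a globally minimax prior
is
\[
q=\rho(\beta)-\frac{2\beta(\beta-\alpha)(w-w_*)}{(2\alpha+w)(2\beta+w)(2\beta+w_*)} .
\]
The best global exponent of a locally minimax prior is
$p=\alpha/(2\beta+w)$. This is the exponent of a linear smoother with the
fixed bandwidth $n^{-1/(2\beta+w)}$. At this end, no prior gains a power
of $n$ over a method which makes no attempt to adapt.

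\subsubsection{Adaptation}
Write $\bar R_n(s)=\sup_t\sup_{f_0\in\Hc_t(s)}R_n(f_0,t)$ for the worst
pointwise risk at smoothness $s$. The next result does not need
$\boldsymbol{A_2}$.

\begin{cor}\label{cor:adapt}
Assume $\boldsymbol{A_1}$ and let $0<s_1<s_2$.
\begin{itemize}
\item[(a)] Let $m\geq2$. Suppose that a sequence of posterior means has
root mean integrated squared error at most $n^{-\rho(s)+o(1)}$ on
$\Bc_2(s)$, for each $s\in(s_1,s_2)$. Then for each $\beta\in(s_1,s_2]$
there is $\delta>0$ such that
$\bar R_n(\beta)\geq n^{-\rho(\beta)+\delta}$ for all large $n$.
\item[(b)] Let $m\geq2$. No sequence of posterior means satisfies
$\bar R_n(s)\leq n^{-\rho(s)+o(1)}$ for all $s\in(s_1,s_2)$.
\item[(c)] Let $m=1$. The posterior mean under $\Pi_h$, with
$h\asymp1/n$, attains the $L^2$ and the pointwise minimax rates for all
$s>0$, up to logarithms.
\end{itemize}
\end{cor}
\begin{proof}
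For $m\geq2$ we have $\Lambda(\rho(\alpha),\rho(\beta))>1$. Choose
$\alpha\in(s_1,\beta)$ satisfying $\boldsymbol{A_2}$ and apply Theorem
\ref{thm:lower}(i), with $r=2$ for (a) and $r=\infty$ for (b). Part (c)
follows from Theorem \ref{thm:upper}, since $w_*=w$.
\end{proof}

\begin{rem}
The lower bounds concern the worst point $t$, which may depend on the
prior and on $n$. They say nothing about a prior built for one point and
used only there. If the posterior mean is translation equivariant, as for
a stationary prior, its maximal risk on $\Hc_t(\beta)$ does not depend on
$t$. Then (a) and (b) hold at every fixed point.
\end{rem}

\subsection{Examples}

\subsubsection{Laplace errors}
Let $d=2$. Independent Laplace errors on the two coordinates give
$\kappa(\omega)=(1+\omega_1^2)^{-1}(1+\omega_2^2)^{-1}$, up to scale.
Then $w=10$, $w_*=5$ and $\vartheta=1$, and no posterior mean is
spatially adaptive. The isotropic kernel
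$\kappa(\omega)=(1+\omega_1^2+\omega_2^2)^{-2}$ also has $w=10$, hence
the same minimax exponents. For that kernel a spatially adaptive prior
exists. So the minimax rates of a problem do not determine whether
Bayesian adaptation is possible.

\subsubsection{Blur in one direction}
Let $d=2$ and blur only the second coordinate, by a Gamma kernel with any
shape $\gamma>0$. Then $m=2$ and Corollary \ref{cor:adapt}(a,b) applies,
however small $\gamma$ is. For the exponential kernel, with $r=\infty$,
$\alpha=1/2$ and $\beta=1$, the minimax exponents are $(1/10,1/6)$ and
the Bayesian constraint is $2p+5q\leq1$.

\section{Application to the white noise model}\label{sec:wn}

\subsection{Adaptation with direct observations}
Let $K$ be the identity, so that $m=1$ and $\rho(s)=s/(2s+d)$. By
Corollary \ref{cor:region}, priors attain the whole rectangle
$\mathcal R$. This agrees with the positive results of \citet{hrs} and
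\citet{rr}.

\subsection{Lower bound when a margin is also observed}
Write $x=(z,y)\in\T^{d-d_*}\times\T^{d_*}$ with $1\leq d_*<d$. In
addition to the direct observation, suppose that we observe
\begin{equation}\label{eq:margin}
dY(z)=\Bigl(\int f_0(z,y)\,dy\Bigr)dz+N^{-1/2}dW'(z),\qquad N\geq n^{3/2},
\end{equation}
where $W'$ is an independent white noise. This is the Gaussian analogue
of a sample of $n$ complete records and $N$ records in which $y$ is
missing.

\begin{thm}\label{thm:margin}
In this experiment the minimax exponents are still $\rho(s)=s/(2s+d)$,
and one estimator attains $(\rho(\alpha),\rho(\beta))$. Put $w=d$ and
$w_*=\vartheta=d_*$, and assume the inequality in $\boldsymbol{A_2}$. A
pair $(p,q)\in\mathcal R$ is attained by some sequence of posteriors
given $(X^n,Y)$, or of their means, if and only if $\Lambda(p,q)\leq1$.
If $\Lambda(p,q)>1$, both conclusions of Theorem \ref{thm:lower} hold.
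\end{thm}
\begin{proof} See Appendix \ref{app:margin}. \end{proof}

Take for instance $d=2$, $r=\infty$, $\alpha=1/2$ and $\beta=1$. Given
$X^n$ alone, a suitable posterior contracts at the rate $n^{-1/6}$
everywhere and at the rate $n^{-1/4}$ at the Lipschitz points, up to
logarithms. Given $(X^n,Y)$, every prior obeys $2p+3q\leq1$. Keeping the
first rate degrades the second to $n^{-2/9}$, and keeping the second
degrades the first to $n^{-1/8}$. The model is correctly specified, and
yet more data strictly reduce the set of rates that Bayes' rule can
attain.

\begin{rem}
The proofs use the Gaussian shift structure and do not track logarithmic
factors. The corresponding questions for density deconvolution and for
incomplete i.i.d.\ samples remain open.
\end{rem}

\begin{thebibliography}{99}
\bibitem[Abramovich et~al.(2007)]{aad} Abramovich, F., Angelini, C. and De Canditiis, D. (2007). Pointwise optimality of Bayesian wavelet estimators. \emph{Ann. Inst. Statist. Math.} 59, 425--434.
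\bibitem[Abramovich and Silverman(1998)]{as} Abramovich, F. and Silverman, B.~W. (1998). Wavelet decomposition approaches to statistical inverse problems. \emph{Biometrika} 85, 115--129.
\bibitem[Arbel et~al.(2013)]{agr} Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. \emph{Scand. J. Statist.} 40, 549--570. arXiv:1204.2392.
\bibitem[Brown(1971)]{brown} Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\bibitem[Cai et~al.(2007)]{clz} Cai, T.~T., Low, M.~G. and Zhao, L.~H. (2007). Trade-offs between global and local risks in nonparametric function estimation. \emph{Bernoulli} 13, 1--19.
\bibitem[Comte and Lacour(2013)]{cl} Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 569--609.
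\bibitem[Donoho(1995)]{donoho} Donoho, D.~L. (1995). Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 101--126.
\bibitem[Gribonval(2011)]{gribonval} Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Trans. Signal Process.} 59, 2405--2410.
\bibitem[Hoffmann et~al.(2015)]{hrs} Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.} 43, 2259--2295.
\bibitem[Johnstone et~al.(2004)]{jkpr} Johnstone, I.~M., Kerkyacharian, G., Picard, D. and Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. \emph{J. R. Stat. Soc. B} 66, 547--573.
\bibitem[Lepski et~al.(1997)]{lms} Lepski, O.~V., Mammen, E. and Spokoiny, V.~G. (1997). Optimal spatial adaptation to inhomogeneous smoothness. \emph{Ann. Statist.} 25, 929--947.
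\bibitem[Meyer(1992)]{meyer} Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.
\bibitem[Naulet(2022)]{naulet} Naulet, Z. (2022). Adaptive Bayesian density estimation in sup-norm. \emph{Bernoulli} 28. arXiv:1805.05816.
\bibitem[Neumann and von Sachs(1997)]{nvs} Neumann, M.~H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. \emph{Ann. Statist.} 25, 38--76.
\bibitem[Ritov et~al.(2014)]{rbgk} Ritov, Y., Bickel, P.~J., Gamst, A.~C. and Kleijn, B.~J.~K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statist. Sci.} 29, 619--639.
\bibitem[Ro\v{c}kov\'a and Rousseau(2024)]{rr} Ro\v{c}kov\'a, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2105.12793.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
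\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Four technical lemmas}

\begin{lem}\label{lem:mono}
Let $X_0,X_1$ be generated from $f_0,f_1$ with the same noise $W$. Given
$W$, draw $f\sim\Pi(\cdot\mid X_0)$ and $f'\sim\Pi(\cdot\mid X_1)$
independently, and put $Z=n\langle f'-f,G(f_1-f_0)\rangle$. Then
$\E(e^{-Z}\mid W)=1$. Consequently $\p(Z\leq-x)\leq e^{-x}$ for all $x$,
and the posterior mean is monotone.
\end{lem}
\begin{proof}
The integral $\int e^{\ell_n}d\Pi$ has mean one when the truth is $0$,
and all the laws of the model are equivalent. So it is almost surely
positive and finite. Call its two values $I_0$ and $I_1$. The two
log-likelihoods differ by $V(f)=n\langle f,G(f_1-f_0)\rangle$. Hence
$\E(e^{V(f)}\mid W)=I_1/I_0$ and $\E(e^{-V(f')}\mid W)=I_0/I_1$. The
consequences follow from the inequalities of Markov and Jensen.
\end{proof}

\begin{lem}\label{lem:mult}
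Let $(\mu,\zeta)$ be one of $(|\kappa_i|^2,2\gamma_i)$,
$(\bar\kappa_i,\gamma_i)$ and $(1/\kappa_i,-\gamma_i)$, and let $R$ be a
positive integer. Let $\psi$ be a Schwartz function on $\R^{d_i}$. Assume
either that $\Fc\psi=0$ near the origin, or that $\zeta\geq0$ and
$\Fc\psi$ vanishes there to order at least $\zeta+R$. Then, uniformly in
$0<\sigma\leq1$,
\[
\bigl|\mu(D)[\psi(\cdot/\sigma)](x)\bigr|\lesssim\sigma^\zeta(1+|x|/\sigma)^{-R}.
\]
\end{lem}
\begin{proof}
By $\boldsymbol{A_1}$, the derivative of order $j$ of
$\sigma^{-\zeta}\mu(\omega/\sigma)$ is
$O((\sigma+|\omega|)^{-\zeta-|j|})$. So the derivatives of
$\sigma^{-\zeta}\mu(\omega/\sigma)\Fc\psi(\omega)$ up to order $R$ are
bounded in $L^1$, uniformly in $\sigma$. Invert the Fourier transform and
rescale.
\end{proof}

Multipliers commute with periodization, so the periodized bound holds on
the torus. Dilated and translated functions are periodized below without
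further mention.

\begin{lem}\label{lem:ball}
Let $f$ be smooth on $\T^d$. Suppose that
$\|\partial^jf\|_r\lesssim\sigma^{s-|j|}$ for some $\sigma\leq1$ and all
$|j|\leq\lceil s\rceil$. Then $cf\in\Bc_r(s)$ for a constant $c>0$
independent of $\sigma$.
\end{lem}
\begin{proof}
For $r=2$, use
$(1+|k|)^{2s}\leq\sigma^{-2s}\{1+(\sigma(1+|k|))^{2\lceil s\rceil}\}$.
For $r=\infty$, let $P$ be the Taylor polynomial at $t$ of degree
$\lceil s\rceil-1$. If $|x-t|\leq\sigma$, bound the remainder by Taylor's
formula. Otherwise bound $f(x)$ and each term of $P(x)$ separately. In
both cases the bound is $C|x-t|^s$.
\end{proof}

\begin{lem}\label{lem:slab}
Let $X\sim\mathcal N(\theta_0,1/n)$ with $|\theta_0|\leq C_0$, and let
$\theta$ be a posterior draw under the univariate prior in
\eqref{eq:prior}. Let $Q\geq1$ and $B\geq Q+(\sqrt{2Q}+1)^2/2$. Then
$\E\theta^4\lesssim1$ and
\[
\p\bigl(|\theta-\theta_0|>C\min(|\theta_0|,\tau_n)\bigr)\lesssim n^{-Q}.
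\]
\end{lem}
\begin{proof}
Either $\theta=0$, or $\theta=nX/(n+1)+(n+1)^{-1/2}\eta$ with $\eta$
standard normal. This gives the moment bound. The posterior odds of the
second case are
\[
\frac{n^{-B}}{1-n^{-B}}\,(n+1)^{-1/2}\exp\Bigl(\frac{n^2X^2}{2(n+1)}\Bigr).
\]
Outside an event of probability $4n^{-Q}$, both $|X-\theta_0|$ and
$n^{-1/2}|\eta|$ are at most $\sqrt{2Q}\,\tau_n$. The error in the second
case is then $O(\tau_n)$. If $|\theta_0|\leq\tau_n$, the odds are at most
$2n^{-Q}$. If $|\theta_0|\geq C_1\tau_n$ with $C_1$ large, they are at
least $n^Q$. In between, both cases give an error $O(\tau_n)$.
\end{proof}

\subsection{Theorem \ref{thm:lower}}\label{app:lower}

Write $x=(z,y)$, where $y$ is the block $*$. Then $G=G'\otimes G_*$. Put
$d'=d-d_*\geq1$ and $\gamma'=\gamma-\gamma_*$, so that
$w-w_*=d'+2\gamma'$.

\paragraph{Step 1: the scales.}
We have $\alpha/\beta<p/q<1$. Indeed, $p\geq q$ would give
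$\Lambda\leq p/\rho(\alpha)\leq1$, and $p\leq q\alpha/\beta$ would give
$\Lambda\leq q/\rho(\beta)\leq1$. Since $\Lambda=\Lambda(p,q)>1$, there
is $\lambda_0\in(0,1)$ with
$\lambda_0(\Lambda-w_*q/\beta)<1<\lambda_0\Lambda$. Fix
$0<\delta<(1-\lambda_0)p$ and set
\[
a=n^{-\lambda_0q},\qquad h=n^{-\lambda_0p/\alpha},\qquad
H=1/\lceil a^{-1/\beta}\rceil,\qquad \nu=(h/H)^{d'} .
\]
Then $h\ll H$, $n^{-p+\delta}\ll h^\alpha$, $n^{-q+\delta}\ll a$, and
\begin{equation}\label{eq:kl}
na^2h^{w-w_*}H^{w_*}\ \ll\ 1\ \ll\ na^2h^{w-w_*}.
\end{equation}
Let $b=h^\alpha$ if $r=\infty$, and $b=h^{2\alpha}/(a\nu)$ if $r=2$. Put
$l=b^{1/\beta}$ and $\nu_1=\nu a/b$. In both cases
\begin{equation}\label{eq:b}
b\,\nu_1^{1/r}=h^\alpha .
\end{equation}
We have $b\asymp a^{\varkappa}$, where
\[
\varkappa=\frac pq\quad(r=\infty),\qquad
\varkappa=\frac{2p}q-1-d'\Bigl(\frac p{q\alpha}-\frac1\beta\Bigr)\quad(r=2).
\]
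In both cases $\varkappa<1$. For $r=2$, $\varkappa$ is affine in $p/q$,
with the values $1-2(\beta-\alpha)/\beta$ at $\alpha/\beta$ and
$1-d'(\beta-\alpha)/(\alpha\beta)$ at $1$. Since $d'<d$, Condition
$\boldsymbol{A_2}$ gives $\varkappa>\beta/(\beta+\vartheta)$ in both
cases. So for some $0<\vartheta'<\vartheta$,
\begin{equation}\label{eq:scales}
b\,l^{\vartheta'}\ll a\ll b\ll1,\qquad h\ll H\ll l .
\end{equation}

\paragraph{Step 2: troughs, peaks and holes.}
For each block fix a smooth $\psi_i$ supported in $(-2,2)^{d_i}$, equal
to $1$ on $[-1,1]^{d_i}$, and orthogonal to the polynomials of degree at
most $2\gamma+d+1$. It is obtained from a cut-off function by correcting
its moments outside $[-1,1]^{d_i}$. Divide $\T^d$ into cubic \emph{cells}
of side $H$, with centres $c=(c',c_*)\in H\Z^d/\Z^d$. Set
\begin{gather*}
\Psi_{c'}(z)=\prod_{i\neq*}\psi_i\Bigl(\frac{z_i-c'_i}h\Bigr),\qquad
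\Psi=\sum_{c'}\Psi_{c'},\\
g_c(z,y)=a\,\Psi_{c'}(z)\,\psi_*\Bigl(\frac{y-c_*}H\Bigr).
\end{gather*}
Let $\phi\geq0$ be smooth, supported in $(-1,1)^{d_*}$, with integral
one. Put $M=\lfloor(a/(2b))^{1/d_*}/l\rfloor$. By \eqref{eq:scales},
$M\to\infty$ and $Ml\to0$. The peaks are given by
\[
u(y)=b\sum_{j\in(\Z/M\Z)^{d_*}}\phi\Bigl(\frac{y-j/M}l\Bigr),\qquad
\bar u:=\int u=b(Ml)^{d_*}=\bigl(\tfrac12+o(1)\bigr)a .
\]
For a family of bits $\xi=(\xi_c)$, define
\[
F(z,y)=\Psi(z)u(y),\qquad f_\xi=F-a\Psi+\sum_c\xi_cg_c .
\]
The three terms are the peaks, the troughs and the holes in the troughs.
The $g_c$ have bounded overlap, so $\|f_\xi-F\|_\infty\lesssim a$.

The support of $F$ has measure $O(\nu_1)$, and that of $f_\xi-F$ has
measure $O(\nu)$. By \eqref{eq:b},
\[
\|\partial^jf_\xi\|_r\lesssim h^{-|j|}\bigl(b\nu_1^{1/r}+a\nu^{1/r}\bigr)\lesssim h^{\alpha-|j|}.
\]

Call a cell \emph{free} if its projection on $y$ is at distance more than
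$l$ from the support of $u$. Call the cell $c$ \emph{clean} if $\xi_c=1$
and $\xi_{(c',\tilde c)}=0$ whenever $0<|\tilde c-c_*|\leq2H$. This
prescribes $5^{d_*}$ bits. Let $t$ lie in a free clean cell $c$. On
$|x-t|\leq H/4$ the only nonzero terms of $f_\xi$ are $-a\Psi_{c'}$ and
$g_c$, and they cancel. Moreover $|f_\xi|\lesssim a\asymp H^\beta$ on
$|x-t|\leq l$, and $|f_\xi|\lesssim b=l^\beta$ everywhere. Hence
$|f_\xi(x)|\lesssim|x-t|^\beta$.

With Lemma \ref{lem:ball}, this gives a constant $s_0\in(0,1]$ such that,
for all $\xi$ and all $0\leq s\leq s_0$,
\begin{equation}\label{eq:member}
\begin{gathered}
sf_\xi\in\Bc_r(\alpha),\\
t\in T_\beta(sf_\xi)\ \text{ and }\ f_\xi(t)=0\quad\text{for all $t$ in free clean cells}.
\end{gathered}
\end{equation}

\paragraph{Step 3: the action of $G$.}
Define the weight
\[
\Omega(z)=\sum_{c'\in H\Z^{d'}}\ \prod_{i\neq*}\bigl(1+|z_i-c'_i|/h\bigr)^{-d-1}.
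\]
It is bounded, and its mean over each cell is $O(\nu)$. Lemma
\ref{lem:mult} with $R=d+1$ gives $|G'\Psi|\lesssim h^{2\gamma'}\Omega$
and
\begin{equation}\label{eq:holes}
\sum_c|Gg_c|\lesssim ah^{2\gamma'}H^{2\gamma_*}\Omega,\qquad
\|Gg_c\|_1\lesssim ah^{w-w_*}H^{w_*}.
\end{equation}
By \eqref{eq:kl}, a single hole is undetectable:
\begin{equation}\label{eq:undetect}
n\|Kg_c\|_2^2\lesssim na\|Gg_c\|_1\ll1 .
\end{equation}
The Fourier coefficients of $u$ equal $\bar u\,\Fc\phi(lk)$ for
$k\in M\Z^{d_*}$, and vanish otherwise. Since
$\vartheta'<\min(d_*,2\gamma_*)$,
\begin{equation}\label{eq:comb}
\|G_*(u-\bar u)\|_\infty\lesssim a\sum_{j\neq0}|Mj|^{-\vartheta'}|\Fc\phi(Mlj)|
\lesssim a\,l^{\vartheta'}(Ml)^{-d_*}\asymp b\,l^{\vartheta'}\ll a .
\end{equation}
Thus $G_*(u-a)=-(A+o(1))a$ uniformly, where $A=|\kappa_*(0)|^2/2$. As
$\gamma_*>0$, \eqref{eq:holes} yields, uniformly in $x$ and $\xi$,
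\begin{equation}\label{eq:star}
Gf_\xi=-Aa\bigl\{G'\Psi+o(h^{2\gamma'})\,\Omega\bigr\}.
\end{equation}
Next, $\|\Psi\|_2^2\asymp\nu$ and $\|\nabla\Psi\|_2^2\lesssim\nu/h^2$. So
at least half of $\|\Psi\|_2^2$ is carried by frequencies $|k|\leq C/h$,
and $\langle\Psi,G'\Psi\rangle\gtrsim h^{2\gamma'}\nu$. Write
$\|f\|_\Omega=\int|f|\,\Omega$. Since $u\geq0$, \eqref{eq:star} gives
$\langle F,Gf_\xi\rangle\leq-cAa^2h^{2\gamma'}\nu$. It also gives
$|\langle f,Gf_\xi\rangle|\lesssim Aah^{2\gamma'}\|f\|_\Omega$ for any
$f$. Therefore, for all $f,f'$ and all $s<s'$,
\begin{equation}\label{eq:sign}
\langle f'-f,Gf_\xi\rangle\leq Aah^{2\gamma'}
\bigl\{-c(s'-s)a\nu+C\|f-sF\|_\Omega+C\|f'-s'F\|_\Omega\bigr\}.
\end{equation}
We shall show that accuracy at the truth $sf_\xi$ forces a procedure to
be within $o(a\nu)$ of $sF$ in the norm $\|\cdot\|_\Omega$.

Let $E$ be the union of the cells which are not free and of at most
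$\log n$ other cells. The former have total measure
$O((Ml)^{d_*})=O(a/b)$. So do the latter, because
$H^d\log n\lesssim l^{\vartheta'}\ll a/b$. Hence
$\int_E\Omega\lesssim\nu_1$. By H\"older's inequality and \eqref{eq:b},
any function $\Delta$ with $\|\Delta\|_r\leq n^{-p+\delta}$ satisfies
\begin{equation}\label{eq:E}
\int_E\bigl(|\Delta|+|f_\xi-F|\bigr)\Omega
\lesssim n^{-p+\delta}\nu_1^{1-1/r}+a\nu_1\ll b\nu_1=a\nu .
\end{equation}

\paragraph{Step 4: proof of (i).}
Suppose $R_n^{\rm glo}\leq n^{-p+\delta}$ and
$R_n^{\rm loc}\leq n^{-q+\delta}$. Let $X_0$ and $X_1$ be generated with
the same noise from $0$ and from $f_1=s_0(F-a\Psi)$. Since
$T_\beta(0)=\T^d$, we have
$\E\|\hat f(X_0)\|_\Omega\lesssim n^{-q+\delta}\nu\ll a\nu$.

Let $t$ lie in a free cell $c$. By \eqref{eq:member}, the function
$f_1+s_0g_c$ belongs to $\Bc_r(\alpha)\cap\Hc_t(\beta)$ and vanishes at
$t$. A change of measure, the Cauchy--Schwarz inequality and
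\eqref{eq:undetect} give
\[
\E|\hat f(X_1)(t)|\leq e^{n\|Kg_c\|_2^2/2}R_n(f_1+s_0g_c,t)\leq2n^{-q+\delta}.
\]
Also $F(t)=0$. On the remaining cells we use \eqref{eq:E} with
$\Delta=R_n(f_1,\cdot)$. Altogether
$\E\|\hat f(X_1)-s_0F\|_\Omega\ll a\nu$. By \eqref{eq:sign} with $\xi=0$,
we get $\E\langle\hat f(X_1)-\hat f(X_0),Gf_1\rangle<0$ for large $n$. So
$\hat f$ is not monotone.

\paragraph{Step 5: proof of (ii).}
Fix an integer $J\geq2$ and put $s^{(j)}=js_0/J$ for $1\leq j\leq J$. Let
the $\xi_c$ be independent fair bits. Generate $X^{(j)}$ from
$s^{(j)}f_\xi$, with one noise $W$ independent of $\xi$. Given $(\xi,W)$,
draw $f^{(j)}\sim\Pi(\cdot\mid X^{(j)})$ independently. Let $S_j$ be the
event $\{f^{(j)}\in U_n(s^{(j)}f_\xi,\delta)\}$. All the bounds below are
uniform in $\Pi$.

Fix $j$ and view the log-likelihood of $X^{(j)}$ as a function of the
bits. At any configuration, changing the bit $c$ changes it by at most
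\[
\sqrt n\,\Bigl|\int Kg_c\,dW\Bigr|+Cna\|Gg_c\|_1 .
\]
There are polynomially many cells, so by \eqref{eq:undetect} the maximum
of this bound tends to zero in probability. Let $\mathcal E_j$ be the
event that all these changes are at most $1$. It depends only on
$X^{(j)}$, and $\p(\mathcal E_j)\to1$. On $\mathcal E_j$, given $X^{(j)}$
and any set of other bits, each bit takes each value with probability at
least $1/4$.

Let $D_j$ be the set of free cells on which the essential supremum of
$|f^{(j)}|$ exceeds $n^{-q+\delta}$. On $S_j$ no cell of $D_j$ is clean,
by \eqref{eq:member}. A greedy choice gives at least $9^{-d_*}|D_j|$
cells of $D_j$ whose sets of $5^{d_*}$ bits are disjoint. Given
$X^{(j)}$, the draw $f^{(j)}$ is independent of $\xi$. So on
$\mathcal E_j$,
\[
\p\bigl(\text{no cell of $D_j$ is clean}\mid X^{(j)},f^{(j)}\bigr)
\leq\bigl(1-4^{-5^{d_*}}\bigr)^{9^{-d_*}|D_j|}.
\]
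It follows that $\p(S_j,\ |D_j|>\log n)\to0$.

On $S_j\cap\{|D_j|\leq\log n\}$, apply \eqref{eq:E} with
$\Delta=f^{(j)}-s^{(j)}f_\xi$, and with $E$ formed by $D_j$ and the cells
which are not free. Outside $E$ we have $F=0$ and
$|f^{(j)}|\leq n^{-q+\delta}$ almost everywhere. Hence
$\|f^{(j)}-s^{(j)}F\|_\Omega\ll a\nu$.

Let $i<j$. By \eqref{eq:sign}, on $S_i\cap S_j$ and outside an event of
vanishing probability,
\[
n\bigl(s^{(j)}-s^{(i)}\bigr)\bigl\langle f^{(j)}-f^{(i)},Gf_\xi\bigr\rangle
\leq-c_J\,na^2h^{2\gamma'}\nu\leq-c_J\,na^2h^{w-w_*}.
\]
The right side tends to $-\infty$ by \eqref{eq:kl}. Lemma \ref{lem:mono},
applied given $\xi$, shows that $\p(S_i\cap S_j)\to0$. By Bonferroni's
inequality, $\sum_j\p(S_j)\leq1+o(1)$. Each $\p(S_j)$ is an average of
$\E_{f_0}\Pi(U_n(f_0,\delta)\mid X^n)$ over functions
$f_0\in\Bc_r(\alpha)$. So the infimum in (ii) is at most $(1+o(1))/J$.
Since $J$ is arbitrary, the proof is complete. \qed

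\subsection{Theorem \ref{thm:upper}}\label{app:upper}

The Meyer scaling function and wavelets are Schwartz functions, with
spectra in $\{|\omega|\leq2/3\}$ and $\{1/3\leq|\omega|\leq4/3\}$
respectively. In each block our family has the same span as the scaling
functions $\varphi_{Jk}$ of level $J$. The orthogonal projection $P_i$ on
this span fixes the frequencies $|k|\leq1/(3h)$. Put
$\theta_{0\lambda}=\langle Kf_0,e_\lambda\rangle$ and
\[
\mathcal Af_0=\sum_\lambda\theta_{0\lambda}K^{-1}e_\lambda,\qquad
\mathcal A=\bigotimes_iK_i^{-1}P_iK_i .
\]
Fix an integer $R>s+d$.

\paragraph{The bias.}
Let $\chi$ be a tensor power of a smooth even function with values in
$[0,1]$, equal to $1$ on $[-1/6,1/6]$ and to $0$ outside $[-1/3,1/3]$.
Let $S=\chi(hD)=\bigotimes_iS_i$. Then $\mathcal AS=S$. Since $P_i$
preserves the functions which have no frequency in $|k|\leq1/(6h)$,
\[
K_i^{-1}P_iK_i=S_i+\sum_k\bigl\langle\,\cdot\,,K_i^\top(1-\chi(hD))\varphi_{Jk}\bigr\rangle\,
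K_i^{-1}(1-\chi(2hD))\varphi_{Jk}.
\]
Lemma \ref{lem:mult} applies to both functions in each term, and the
factors $h^{\pm\gamma_i}$ cancel. So $\mathcal A$ has a kernel bounded by
$Ch^{-d}\prod_i(1+|t_i-x_i|/h)^{-R}$, with distances taken on the torus.
In particular $\mathcal A$ is bounded on $L^2$.

Now $\mathcal Af_0-f_0=(\mathcal A-I)(f_0-Sf_0)$. On $\Bc_2(s)$ its $L^2$
norm is $O(h^s)$. If $t\in T_s(f_0)$, then
$|f_0-Sf_0|(x)\lesssim(h+|x-t|)^s$, because $S$ reproduces polynomials.
Hence $|\mathcal Af_0(t)-f_0(t)|\lesssim h^s$.

\paragraph{The coefficients.}
The likelihood depends on the data through the independent variables
$\int e_\lambda\,dX^n\sim\mathcal N(\theta_{0\lambda},1/n)$, whose means
are bounded. There are at most $n^d$ of them. By Lemma \ref{lem:slab},
outside an event of joint probability $O(n^{d-Q})$,
\begin{equation}\label{eq:good}
|\theta_\lambda-\theta_{0\lambda}|\lesssim\min(|\theta_{0\lambda}|,\tau_n)\quad\text{for all }\lambda .
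\end{equation}
Moreover $\E\|f\|_\infty^4\lesssim n^C$, where $C$ depends only on $d$
and $\gamma$. For $Q$ large, the exceptional event thus contributes
$O(1/n)$ to the two expectations in the theorem. We assume
\eqref{eq:good} from now on.

\paragraph{The pointwise bound.}
Let $\sigma=(\sigma_1,\dots,\sigma_m)\in[h,1]^m$ be the dyadic scales of
$e_\lambda$, and $x_\lambda$ its position. A constant factor has scale
$1$. Put
\[
\bar\sigma=\max_i\sigma_i,\qquad v_\sigma=\prod_i\sigma_i^{w_i},\qquad
\pi_\lambda=\prod_i\bigl(1+|t_i-x_{\lambda,i}|/\sigma_i\bigr).
\]
For $t\in T_s(f_0)$, Lemma \ref{lem:mult} gives
\[
|K^{-1}e_\lambda(t)|\lesssim v_\sigma^{-1/2}\pi_\lambda^{-R},\qquad
|\theta_{0\lambda}|=|\langle f_0,K^\top e_\lambda\rangle|\lesssim v_\sigma^{1/2}(\bar\sigma\pi_\lambda)^s .
\]
For the second bound, suppose first that some factor of $e_\lambda$ is a
wavelet. Before periodization $K^\top e_\lambda$ is then orthogonal to
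all polynomials, and we subtract from $f_0$ its polynomial at $t$.
Otherwise $\bar\sigma=1$, and we use $\|f_0\|_\infty\leq L$.

For each $\sigma$, the sum of $\pi_\lambda^{s-R}$ over the positions is
bounded. So \eqref{eq:good} yields
\[
|f(t)-\mathcal Af_0(t)|\lesssim\sum_\sigma\min\bigl(\bar\sigma^s,\tau_nv_\sigma^{-1/2}\bigr).
\]
The scale $\bar\sigma$ is attained in a block carrying wavelets, and such
a block has $w_i\geq w_*$. Hence
$v_\sigma\geq h^{w-w_*}\bar\sigma^{w_*}$, and each term is at most
$(\tau_n^2h^{w_*-w})^{s/(2s+w_*)}$. There are $O((\log n)^m)$ terms. This
proves the first bound.

\paragraph{The $L^2$ bound.}
The $e_\lambda$ have frequencies $|k|\leq1/h$, where
$|1/\kappa|\lesssim h^{-\gamma}$. So
\[
\|f-\mathcal Af_0\|_2^2\lesssim h^{-2\gamma}h^{-d}\tau_n^2=\tau_n^2h^{-w}.
\]
If $m=1$, the wavelets of level $j$ have frequencies $|k|\asymp2^j$. On
$\Bc_2(s)$ that level contributes at most
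$C\min(2^{-js},2^{jw/2}\tau_n)$ to the norm, by \eqref{eq:good}. The
constant function contributes $O(\tau_n)$. Summing gives the last
assertion. \qed

\subsection{Proposition \ref{prop:freq}}

Let $\chi$ be as above. Put $\mu_0=\chi$ and
$\mu_j=\chi(2^{-j}\cdot)-\chi(2^{1-j}\cdot)$ for $j\geq1$. For
$2^j\leq n$, applying the multiplier $\mu_j/\kappa$ to the data gives
$\mu_j(D)f_0+Z_j$. Here $Z_j$ is a Gaussian trigonometric polynomial of
degree at most $n$, with variance $O(2^{jw}/n)$. By Bernstein's
inequality for trigonometric polynomials and a union bound on a grid,
$\|Z_j\|_\infty\leq C_Q2^{jw/2}\tau_n$ for all $j$, with probability
$1-O(n^{-Q})$.

At each point $t$, soft-threshold the $j$th function at the level
$C_Q2^{jw/2}\tau_n$, and let $\hat f(t)$ be the sum over $j$. On the
above event the error of the $j$th term is at most
$C\min(|\mu_j(D)f_0(t)|,2^{jw/2}\tau_n)$. We have
$|\mu_j(D)f_0(t)|\lesssim2^{-js}$ on $\Hc_t(s)$, and
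$\|\mu_j(D)f_0\|_2\lesssim2^{-js}$ on $\Bc_2(s)$. In both cases the total
error is at most a multiple of
\[
n^{-s}+\sum_j\min\bigl(2^{-js},2^{jw/2}\tau_n\bigr)\lesssim\tau_n^{2\rho(s)}.
\]
Fourth moments are polynomial in $n$, so the complementary event is
negligible for $Q$ large.

For the lower bounds let $\sigma=n^{-1/(2s+w)}$. At a point $t$, compare
$0$ with $f=c\sigma^s\prod_i\psi_i((x_i-t_i)/\sigma)$, where the $\psi_i$
are as in Step 2. By Lemma \ref{lem:ball}, $f$ belongs to $\Bc_r(s')$ for
both values of $r$ and any given $s'\leq s$, if $c$ is small. By Lemma
\ref{lem:mult}, $n\|Kf\|_2^2\lesssim1$. For the $L^2$ loss, use the real
Fourier coefficients whose frequencies have all their coordinates in
$[1/\sigma,2/\sigma]$. Their number is of order $\sigma^{-d}$, and their
noise level is of order $\sigma^{s+d/2}$. A cube with a side of this
order lies in $\Bc_2(s)$. The two-point bound and Assouad's lemma
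\citep[Chapter 2]{tsy} give risks at least $c\sigma^s$. \qed

\subsection{Theorem \ref{thm:margin}}\label{app:margin}

The estimator of Proposition \ref{prop:freq} can ignore $Y$. The
functions used in its lower bounds have zero margin. This proves the
first assertion.

Let $\mathcal M$ denote averaging over $y$. By sufficiency, the
experiment is \eqref{eq:model} with $K=G^{1/2}$ and
$G=I+(N/n)\mathcal M$. Lemma \ref{lem:mono} still holds. In Appendix
\ref{app:lower}, take $G'=I$, $\gamma=\gamma'=0$ and $\vartheta=d_*$.
Steps 1 and 2 are unchanged. The holes have zero margin, so $Gg_c=g_c$,
and \eqref{eq:holes} and \eqref{eq:undetect} hold. In place of
\eqref{eq:comb} we use the identity
\[
Gf_\xi=f_\xi+(N/n)(\bar u-a)\Psi .
\]
Here $|f_\xi|\lesssim b\,\Omega$, and $b\ll1\ll aN/n$ because $q<1/2$. So
\eqref{eq:star} holds with $A=N/(2n)$. The rest of the proof uses only
\eqref{eq:undetect}, \eqref{eq:star} and the fact that $A$ is bounded
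below. This gives both conclusions of Theorem \ref{thm:lower}.

For attainability, use \eqref{eq:prior} with the identity in place of
$K$, with scaling functions of level $J$ in $z$ and with wavelets in $y$.
Give the basis functions which are constant in $y$ independent
$\mathcal N(0,1)$ coefficients instead. The posterior of the other
coefficients is not affected by $Y$. The modified coefficients are
observed with variance $1/(n+N)$, and satisfy
$|\theta_\lambda-\theta_{0\lambda}|\lesssim\tau_n$ with probability
$1-O(n^{-Q})$. Together they contribute $O(\tau_nh^{-(d-d_*)/2})$ at each
point. For the value of $h$ used in Corollary \ref{cor:region},
$\tau_n^2h^{d_*-d}\leq1$ when $n$ is large, so this contribution is
$O(\epsilon_n(s))$ for every $s$. The proof in Appendix \ref{app:upper}
therefore gives the two displayed bounds of Theorem \ref{thm:upper} with
$w=d$ and $w_*=d_*$. The proof of Corollary \ref{cor:region} then
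applies. \qed

\end{document}
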